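# Any Subexponential Rate Unattainable on an Analytic Discrimination Model Is Refuted by One Prior, Given Domination or a Medial Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—A model is a set of distributions of $(X,Y)$ on $R^d\times\{0,1\}$. Let the model be analytic, let $\phi_n\to0$ be positive with $\log(1/\phi_n)=o(n)$, and let $0<c\le\infty$. We prove that exactly one of two things happens. Either some discrimination rule has
$$\limsup_n\,(R_n-R^*)/\phi_n<c$$
at every distribution in the model, or a single prior on the model makes this limit superior at least $c$, almost surely, for every rule. This holds for Borel rules when the distributions of $X$ are dominated. It holds with no domination at all for universally measurable rules, provided that a medial limit exists, as it does under the continuum hypothesis or Martin's axiom. Under the same hypotheses we obtain a necessary and sufficient condition for a model to admit a rate of convergence, and a formula for its best exponent. For Borel rules without domination the dichotomy is false. We exhibit a Borel model on which every Borel rule is arbitrarily slow, although each prior permits zero error without data.

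*Index Terms*—Bayes risk, discrimination rule, individual lower bound, medial limit, minimax theorem, rate of convergence.

## I. Introduction

Devroye [6], extending a result of Cover [5], showed that no rule approaches the Bayes risk at a guaranteed rate, even if the constants may depend upon the distribution. His proof draws the distribution at random. Two questions remain. Which assumptions on the distribution make a given rate possible? And when a rate is impossible, can this always be shown by randomization? In this paper we study both questions for general assumptions, which may restrict the distribution of $X$ and the regression function jointly.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with distribution $P$, and put $\Omega_n=R^d\times(R^d\times\{0,1\})^n$. A *rule* $g$ is a sequence of measurable functions $g_n:\Omega_n\to[0,1]$. The value of $g_n$ at $X$ and the data is the probability of deciding 1. The rule is *nonrandomized* if its values are 0 and 1. Its probability of error is $R_n=E|g_n-Y|$. With $R^*$ the Bayes risk, we write
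$$e_n(g,P)=R_n-R^*.$$

A *model* $\mathcal P$ is a nonempty set of distributions. It is *analytic* if it is a continuous image of a Polish space, for the weak topology. This covers Borel sets of distributions and Borel parametrized families, of finite or infinite dimension. A *prior* on $\mathcal P$ is a Borel probability measure on the space of distributions that is concentrated on $\mathcal P$.

Much is known for particular kinds of models. Antos and Lugosi [1] proved lower bounds with a fixed distribution for several concept classes. For the model of all distributions realizable by a concept class, Bousquet *et al.* [3] showed that infinite trees decide between exponential, linear, and arbitrarily slow rates. The constant in the linear case is determined up to a universal factor in [4], and [11] treats convergence to the best error in a class. These characterizations leave the distribution of $X$ free. When it is restricted, even uniform learnability escapes the natural metric entropy criterion [8].

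The classical minimax theorem [16] does not answer our questions. It concerns one sample size at a time, whereas an asymptotic bound at each $P$ puts no constraint on any given $g_n$.

We work under either of the following hypotheses.

**(A)** The distributions of $X$ in the model have densities with respect to one $\sigma$-finite measure. "Measurable" means Borel measurable.

**(B)** A medial limit exists. "Measurable" means universally measurable, as in [3].

A *medial limit* is a positive linear functional LIM on bounded sequences that extends the ordinary limit and has the following property. For uniformly bounded, universally measurable functions $h_j$ on a Polish space, $\operatorname{LIM}_j h_j$ is universally measurable, and
$$\int \operatorname{LIM}_j h_j\,d\nu=\operatorname{LIM}_j\int h_j\,d\nu$$
for every finite Borel measure $\nu$. Medial limits exist under the continuum hypothesis (Mokobodzki; see [17]) and under Martin's axiom [18]. Their existence does not follow from the usual axioms ZFC [15]. Notice that (B) places no restriction on the model.

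*Theorem 1:* Let $\mathcal P$ be analytic, and assume (A) or (B). Let $\phi_n\to0$ be positive with $\log(1/\phi_n)=o(n)$, and put
$$\rho(g,P)=\limsup_{n\to\infty}e_n(g,P)/\phi_n .$$
For each $0<c\le\infty$, exactly one of the following holds.

a) Some nonrandomized rule has $\rho(g,P)<c$ for all $P\in\mathcal P$.

b) There is a prior $\pi$, concentrated on a compact subset of $\mathcal P$, such that every rule has $\rho(g,P)\ge c$ for $\pi$-almost all $P$.

For $c=\infty$, statement a) says that $R_n\le R^*+C(P)\phi_n$. Every prior can be generated from one uniform random variable, so b) is a randomization argument of the kind used in [6]. Finite values of $c$ give a minimax identity with no loss in the constant:
$$\inf_g\ \sup_{P\in\mathcal P}\rho(g,P)=\sup_\pi\ \inf_g\ \operatorname*{ess\,inf}_{P\sim\pi}\rho(g,P).$$
It also follows that a) holds for $\mathcal P$ as soon as it holds for each compact submodel separately.

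Theorem 1 leads to criteria that mention no rules. Draw $P$ from a prior $\pi$, and then draw all observations from $P$. Let $p_n$ be the conditional probability that $Y=1$ given $X$ and the data, and define
$$r_n(\pi)=E\min(p_n,1-p_n)-\int R^*\,d\pi,\qquad H_n(\pi)=H(Y_1,\dots,Y_n\mid X_1,\dots,X_n),$$
where $H$ is entropy in bits. Below, $G$ ranges over Borel sets with $\pi(G)>0$, and $\pi_G$ is $\pi$ conditioned on $G$. A rule *has rate* $\phi_n$ on $\mathcal P$ if $e_n(g,P)=O(\phi_n)$ for each $P\in\mathcal P$.

*Theorem 2:* Let $\mathcal P$ be analytic, and assume (A) or (B).

i) Some rule has a rate tending to zero on $\mathcal P$ if and only if there is a positive sequence $\phi_n\to0$ such that every prior $\pi$ has a set $G$ with $r_n(\pi_G)=O(\phi_n)$.

ii) The supremum $\alpha$ of all $a\ge0$ for which some rule has rate $n^{-a}$ on $\mathcal P$ is
$$\alpha=\inf_\pi\ \sup_G\ \liminf_{n\to\infty}\frac{\log(1/r_n(\pi_G))}{\log n}.$$

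iii) If $R^*=0$ throughout $\mathcal P$, then
$$\min(\alpha,1)=1-\sup_\pi\ \inf_G\ \limsup_{n\to\infty}\frac{\log(1+H_n(\pi_G))}{\log n}.$$

The rules in [6] are Borel, and one may ask whether Theorem 1 holds for them without (A). It does not. Let $x^{(i)}$ be the $i$th binary digit of $x\in[0,1)$. Let $\mathcal P_0$ be the Borel model of all distributions on $[0,1)\times\{0,1\}$ with
$$P(X^{(i)}\ne Y)\to0\quad\text{as }i\to\infty .$$

*Theorem 3:* Every member of $\mathcal P_0$ has $R^*=0$, and the following hold.

i) For each prior on $\mathcal P_0$, some Borel function of $X$ alone has zero error for almost all $P$.

ii) If a medial limit exists, some universally measurable function of $X$ alone has zero error for all $P\in\mathcal P_0$.

iii) For each Borel rule and each positive sequence $\phi_n\to0$, some $P\in\mathcal P_0$ has $R_n\ge\phi_n$ infinitely often. The same is true of universally measurable rules with the Baire property.

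Thus for Borel rules there is a slow rate theorem that no fixed prior can prove. Any rule with a rate on $\mathcal P_0$ lacks the Baire property, so the undominated case of Theorem 1 needs some nonconstructive ingredient.

We do not know whether ZFC alone suffices for that case. For the purpose of proving lower bounds this makes no difference. The continuum hypothesis can be forced without adding real numbers, and b) depends only upon priors and Borel rules, which are coded by real numbers. Hence, if ZFC refutes a) for universally measurable rules on a given analytic model, then ZFC proves b). Our results do not cover exponential rates, or lower bounds that hold for all large $n$.

Several ideas are borrowed. The induction in the proof of Theorem 1 follows the pattern of Choquet's capacitability theorem (see [14]). The statement is analogous to the existence of measures on analytic sets of large packing measure [13]. Medial limits replace compactness in undominated problems in, e.g., [19]. Lemma 1 is a statistical form of identification by enumeration [10], and comparisons like (8) appear in [12]. The model $\mathcal P_0$ comes from Blackwell [2], who used category to show that no Borel function recovers all limits in probability. Parts i) and ii) of Theorem 3 are standard in that setting. Part iii) shows that data do not remove the obstruction at any rate.

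## II. Proofs

Let $\eta(x)=P(Y=1\mid X=x)$ and $g^*=I_{[\eta>1/2]}$. We will use the identity
$$e_n(g,P)=E\big[(1-2\eta(X))(g_n-g^*(X))\big]=E\big[|1-2\eta(X)|\,|g_n-g^*(X)|\big].\tag{1}$$

Until the end of the proof of Theorem 1, fix $\mathcal P$, $\phi_n$, and $c$ as in that theorem. Fix also numbers $0<c_1<c_2<\cdots$ tending to $c$. Call a subset of $\mathcal P$ *easy* if some rule has $\rho(g,P)<c$ at all its points.

We first construct a test that examines how a rule performs at sample sizes much smaller than $n$. Let $f_1,f_2,\dots$ be the indicators of a countable algebra generating the Borel sets of $R^d$. Their probabilities of error satisfy $\inf_jL(f_j)=R^*$ for every $P$. For a rule $g$ and positive integers $k,t$, put
$$D_t(g,k)=\max\{R_i(g)-L(f_j)-c_k\phi_i:\ k\le i\le t,\ j\le t\},$$
with $\max\emptyset=-\infty$. As $t\to\infty$,
$$D_t(g,k)\uparrow\sup_{i\ge k}\,\big(e_i(g,P)-c_k\phi_i\big).\tag{2}$$

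Cut the data into $\lfloor n/(t+1)\rfloor$ blocks of length $t+1$. In each block, train $g_i$ on the first $i$ points, and subtract the loss of $f_j$ at the last point from that of $g_i$. The average over the blocks estimates $R_i(g)-L(f_j)$.

We *accept* $(g,k)$ if the resulting estimate of $D_t(g,k)$ is at most $2/t$. We say that the test *errs* if one of its at most $t^2$ averages is more than $1/t$ from its mean. By Hoeffding's inequality, for each $g$, $k$, and $P$ this has probability at most
$$\delta_n=2t^2\exp\big(-\lfloor n/(t+1)\rfloor/(2t^2)\big).$$
Since $\log(1/\phi_n)=o(n)$, we can let $t=t_n\to\infty$ so slowly that $\delta_n=o(\phi_n)$. Unless the test errs,
$$(g,k)\text{ is accepted if }D_t(g,k)\le1/t,\text{ and rejected if }D_t(g,k)>3/t.\tag{3}$$

*Lemma 1:* A countable union of easy sets is easy.

*Proof:* Let $g^1,g^2,\dots$ be rules for these sets. Enumerate the pairs $(g^i,k)$. At sample size $n$, apply to the whole sample the rule in the first accepted pair. There is such a pair, because pairs with $k>t_n$ are accepted.

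Fix $P$ in the union. Call $(g^i,k)$ sound if $e_n(g^i,P)\le c_k\phi_n$ for all $n\ge k$. Sound pairs exist; let $(g^i,k)$ be the first. It has $D_t\le0$ for all $t$. By (2), each of its finitely many predecessors has $D_t>3/t$ for all large $t$. By (3), the first sound pair is selected with probability $1-O(\delta_n)$. The combined rule therefore has excess error at most $c_k\phi_n+O(\delta_n)$, and $\rho\le c_k<c$. ∎

Next we need a way of averaging rules. A *mean* $M$ on a countable set $\Lambda$ is a positive linear functional on the bounded functions on $\Lambda$, with $M(1)=1$. We write $M(B)$ for $M(I_B)$.

Call $M$ *regular* if the following holds. For each $n$ and each family of measurable functions $h_\lambda:\Omega_n\to[0,1]$, there is a measurable function $M[h]:\Omega_n\to[0,1]$ such that
$$E(\psi\,M[h])=M\big(\lambda\mapsto E(\psi h_\lambda)\big)\tag{4}$$
for all $P\in\mathcal P$ and all bounded Borel $\psi$. Under each $P$, (4) determines $M[h]$ almost surely. Testing against $\psi\ge0$ shows that $M[\cdot]$ preserves linear identities and inequalities almost surely.

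Finitely supported means are regular. There is also a regular mean LIM on the positive integers that extends the ordinary limit.

- Under (B), take a medial limit and apply it pointwise.
- Under (A), take the limit along a free ultrafilter. Let $Q$ be a probability measure on $\Omega_n$ that dominates all the laws concerned. The functional $\psi\mapsto\operatorname{LIM}_j\int\psi h_j\,dQ$ on $L^1(Q)$ is represented by a Borel function with values in $[0,1]$, and this function satisfies (4).

This is the only use of (A) or (B). If $M^1,M^2,\dots$ are regular means on $\Lambda$, then so is their limit $\operatorname{LIM}_NM^N$, as one sees by applying (4) twice.

For each $n$, fix a countable algebra generating the Borel sets of $\Omega_n$. Let $\mathcal G$ be the countable set of rules whose $g_n$ are rational-valued simple functions over these algebras and vanish for all but finitely many $n$. For any rule $g$ and $N\ge k$, define
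$$W(g,k,N)=\{P\in\mathcal P:\ e_n(g,P)<c_k\phi_n\text{ for }k\le n\le N\}.$$
For a mean $M$ on $\mathcal G$, define
$$F(M,k,N;P)=M\{g\in\mathcal G:P\in W(g,k,N)\}.$$
This is nonincreasing in $N$.

*Lemma 2:* If $M$ is a regular mean on $\mathcal G$, then for each $k$ the set
$$S(M,k)=\{P\in\mathcal P:\ \inf_NF(M,k,N;P)>0\}$$
is easy.

*Proof:* Choose $0<\epsilon<1/2$ with $c_k/(1-2\epsilon)<c$, and let
$$T(q)=\min\Big(1,\max\Big(0,\frac{q-\epsilon}{1-2\epsilon}\Big)\Big).$$
At sample size $n$, let $a_g$ be the indicator that $(g,k)$ is accepted. Put
$$u=M[a_g],\qquad v=M[a_gg_n],\qquad \hat g_n=T(v/u),$$
with $v/u=0$ when $u=0$. The rule $\hat g$ does not depend upon $P$.

Fix $P\in S(M,k)$. The sets $B_t=\{g\in\mathcal G:D_t(g,k)\le3/t\}$ decrease with $t$. For $t\ge k$ we have $M(B_t)\ge F(M,k,t;P)$, since $L(f_j)\ge R^*$. Hence
$$M(B_t)\downarrow\beta>0.$$
Let $n\ge k$ and $t=t_n$. Choose $s\ge\max(3t,n)$ so large that
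$$3/s+\min_{j\le s}L(f_j)-R^*\le\phi_n/n.$$
Every $g\in B_s$ then has $e_n(g,P)\le(c_k+1/n)\phi_n$. Put
$$b=M(B_s)\ge\beta,\qquad w=M[I_{B_s}(g)\,g_n]/b.$$
Almost surely $0\le w\le1$. By (1) and (4), the excess error of $w$ is at most $(c_k+1/n)\phi_n$.

We compare $\hat g_n$ with $w$. Let $\xi_g$ be the indicator that the test of $(g,k)$ errs. Members of $B_s$ have $D_t\le3/s\le1/t$, so (3) gives
$$|a_g-I_{B_s}(g)|\le I_{B_t\setminus B_s}(g)+\xi_g .$$
Put $\xi=M[\xi_g]$. Then $E\xi\le\delta_n$, and almost surely
$$\max(|u-b|,\,|v-bw|)\le M(B_t)-\beta+\xi .$$

For large $n$ we have $M(B_t)-\beta\le\epsilon\beta/8$. On the event $[\xi\le\epsilon\beta/8]$ it follows that $u\ge\beta/2$ and $|v-uw|\le\epsilon\beta/2$, so that $|v/u-w|\le\epsilon$. On this event, by the definition of $T$,
$$\hat g_n\le\frac{w}{1-2\epsilon},\qquad1-\hat g_n\le\frac{1-w}{1-2\epsilon}.$$
Now (1) and Markov's inequality yield
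$$e_n(\hat g,P)\le\frac{(c_k+1/n)\phi_n}{1-2\epsilon}+\frac{8\delta_n}{\epsilon\beta}.$$
Thus $\rho(\hat g,P)\le c_k/(1-2\epsilon)<c$. ∎

*Proof of Theorem 1:* Clearly a) and b) cannot both hold.

Suppose first that $\mathcal P$ is easy. To obtain a) we only have to remove the randomization. Average $g_n$ over all permutations of the data, which leaves $R_n$ unchanged. Given the unordered sample, let $A$ be its number of distinct arrangements. The lexicographic rank $J$ of the observed arrangement is uniform on $\{1,\dots,A\}$. If $A>1$, decide 1 when $J\le Ag_n$. If $A=1$, decide $Y_1$.

This changes $R_n$ by at most $E(1/A)$. Each pair of observations $2i-1,2i$ with unequal values can be interchanged, so
$$E(1/A)\le(1-q/2)^{\lfloor n/2\rfloor},\qquad q=P\big((X_1,Y_1)\ne(X_2,Y_2)\big).$$
If $q>0$, this is $o(\phi_n)$. If $q=0$, then $P$ is a point mass and the new rule makes no error. So a) holds.

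Suppose now that $\mathcal P$ is not easy. We will construct the prior in b).

The countably many functions $P\mapsto e_n(g,P)$, $g\in\mathcal G$, are Borel. They become continuous in a finer Polish topology with the same Borel sets, and $\mathcal P$ remains analytic in that topology [14, Sections 13 and 14]. Hence there is a continuous map $z\mapsto P_z$ from the space of sequences of positive integers onto $\mathcal P$, such that
$$\{z:P_z\in W(g,k,N)\}\text{ is open for all }g\in\mathcal G\text{ and }N\ge k.\tag{5}$$

We choose integers $N_k\ge k$ by induction. Write $C_m=\{z:z_k\le N_k\text{ for }k\le m\}$. The requirement at step $m$ is that, for all regular means $M_1,\dots,M_m$ on $\mathcal G$,
$$\Big\{P_z:\ z\in C_m,\ \sum_{k=1}^mF(M_k,k,N_k;P_z)<1\Big\}\text{ is not easy.}\tag{6}$$
For $m=0$ this is our assumption.

Suppose that (6) holds for $m$, but that no choice $N_{m+1}=N\ge m+1$ preserves it. For each such $N$ there are then regular means $M_1^N,\dots,M_{m+1}^N$ and an easy set $E_N$ such that
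$$\sum_{k=1}^mF(M_k^N,k,N_k;P_z)+F(M_{m+1}^N,m+1,N;P_z)\ge1$$
whenever $z\in C_m$, $z_{m+1}\le N$, and $P_z\notin E_N$. The means $M_k=\operatorname{LIM}_NM_k^N$, $k\le m+1$, are regular.

Fix $z\in C_m$ with $P_z\notin\bigcup_NE_N$, and fix $N'\ge m+1$. For $N\ge\max(N',z_{m+1})$, the last inequality remains true when the third argument $N$ of its final term is lowered to $N'$. Applying LIM gives
$$\sum_{k=1}^mF(M_k,k,N_k;P_z)+F(M_{m+1},m+1,N';P_z)\ge1 .$$
If $P_z\notin S(M_{m+1},m+1)$, the final term tends to zero as $N'\to\infty$. Therefore the set in (6), for these $M_1,\dots,M_m$, is contained in
$$S(M_{m+1},m+1)\cup\bigcup_NE_N .$$
By Lemmas 1 and 2 it is easy, a contradiction. The induction is complete.

The set $K=\bigcap_mC_m$ is compact. Consider the convex family of functions
$$\Phi(z)=\sum_k\sum_{g\in\mathcal G}\lambda_{k,g}\,I_{[P_z\in W(g,k,N_k)]},$$
where the $\lambda_{k,g}$ are nonnegative, only finitely many are nonzero, and $\sum_g\lambda_{k,g}\le1$ for each $k$. By (5), each $\Phi$ is lower semicontinuous.

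By (6), applied to finitely supported means, for all large $m$ there is a point $z^m\in C_m$ with $\Phi(z^m)<1$. A diagonal subsequence of these points converges to a point of $K$. Hence $\min_K\Phi\le1$.

The probability measures $\nu$ on $K$ form a compact convex set. The quantity $\int\Phi\,d\nu$ is affine in each argument and lower semicontinuous in $\nu$. Under these conditions the minimax theorem [9] gives
$$\min_\nu\ \sup_\Phi\int\Phi\,d\nu=\sup_\Phi\ \min_K\Phi\le1 .$$
Let $\pi$ be the distribution of $P_z$ under a minimizing $\nu$. It is concentrated on a compact subset of $\mathcal P$, and
$$\sum_{k=1}^\infty\ \sup_{g\in\mathcal G}\pi\big(W(g,k,N_k)\big)\le1.\tag{7}$$

Now let $g$ be any rule, and let $Q_n$ be the law on $\Omega_n$ obtained by drawing $P$ from $\pi$. Each $g_n$ agrees with a Borel function outside a Borel $Q_n$-null set, so $e_n(g,\cdot)$ is $\pi$-measurable. For $g'\in\mathcal G$,
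$$\int|e_n(g,P)-e_n(g',P)|\,d\pi\le\int|g_n-g_n'|\,dQ_n .$$
The right side can be made arbitrarily small for all $n\le N_k$ at once. Since $W$ is defined by finitely many strict inequalities, $\pi(W(g,k,N_k))$ is at most the $k$th term of (7).

By the Borel–Cantelli lemma, almost every $P$ lies in only finitely many of the sets $W(g,k,N_k)$. But if $\rho(g,P)<c$, then $P$ lies in all of them from some $k$ on. This proves b). ∎

*Proof of Theorem 2:* The number $r_n(\pi)$ is the minimum of $\int e_n(g,P)\,d\pi$ over all rules. It is attained by the Borel rule $I_{[p_n>1/2]}$.

If $g$ has rate $\phi_n$ on $\mathcal P$, then for any prior $\pi$ the set $\{P:e_n(g,P)\le C\phi_n\text{ for all }n\}$ has positive measure for some $C$. A Borel subset $G$ of positive measure has $r_n(\pi_G)\le C\phi_n$. This gives the necessity in i) and the inequality $\le$ in ii).

For the converses, let $n_1<n_2<\cdots$, let $\theta_j>0$, and put $\psi_n=\theta_j$ for $n_j\le n<n_{j+1}$. Assume that $\psi_n\to0$ and $\log(1/\psi_n)=o(n)$. Assume also that every prior $\pi$ has a set $G$ with
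$$\sum_jr_{n_j}(\pi_G)/\theta_j<\infty .$$
For $n_j\le n<n_{j+1}$, apply the optimal rule for $\pi_G$ to the first $n_j$ observations. This rule has $\sum_je_{n_j}/\theta_j<\infty$, and hence $e_n=O(\psi_n)$, for $\pi_G$-almost all $P$. So b) fails for $\psi_n$ and $c=\infty$. By Theorem 1, some rule has rate $\psi_n$ on all of $\mathcal P$.

For i), take $\theta_j=2^{-j}$ and $n_j\ge2^j$ with $\phi_{n_j}\le4^{-j}$. For ii), take $n_j=2^j$ and $\theta_j=2^{-aj}$, where $a$ is any positive number below the right side of the formula.

For iii), let $\mathcal H$ be the binary entropy function. When $R^*=0$, every prior satisfies
$$2n\,r_{n-1}\le H_n\le1+\sum_{i=1}^{n-1}\mathcal H(r_i),\qquad n\ge2.\tag{8}$$
To see this, expand $H_n$ by the chain rule. For the left inequality, condition each label on all the other labels, and use exchangeability and $\mathcal H(p)\ge2\min(p,1-p)$. For the right one, drop the later $X_j$ from the conditioning, and use the concavity of $\mathcal H$.

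By (8), for $0<a<1$, $r_n=O(n^{-a})$ implies $H_n=O(n^{1-a}\log n)$, and $H_n=O(n^{1-a})$ implies $r_n=O(n^{-a})$. Therefore
$$\min\Big(1,\ \liminf_n\frac{\log(1/r_n)}{\log n}\Big)=1-\limsup_n\frac{\log(1+H_n)}{\log n}.$$
Apply this to each $\pi_G$ and use ii). ∎

*Proof of Theorem 3:* By dominated convergence, the mixture of any prior on $\mathcal P_0$ belongs to $\mathcal P_0$. Choose indices $i_j$ with $\sum_jP(X^{(i_j)}\ne Y)<\infty$ under this mixture. Then $Y=\limsup_jX^{(i_j)}$ almost surely under the mixture, and hence under almost every $P$. This proves i). Taking the prior to be a point mass shows that $R^*=0$.

For ii), note that
$$E\,|\operatorname{LIM}_iX^{(i)}-Y|\le\operatorname{LIM}_iP(X^{(i)}\ne Y)=0 .$$

For iii), we may assume that the rule is nonrandomized, since rounding $g_n$ at $1/2$ at most doubles $R_n$ and $\phi_n$ is arbitrary. Put $q_0=1$ and $n_0=0$. Choose successively $n_k>n_{k-1}$ with $\phi_{n_k}\le q_{k-1}/8$, and set
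$$q_k=\min\Big(\frac{q_{k-1}}2,\frac1{4n_k}\Big),\qquad m_k=q_{k-1}-q_k,\qquad\epsilon_k=\frac1{4k(n_k+1)^2}.$$
Then $\sum_km_k=1$, $\sum_{j>k}m_j=q_k$, and $\phi_{n_k}\le m_k/4$.

For each of the $2^{n_k}$ vectors of sample labels, regard $g_{n_k}$ as a function of $n_k+1$ infinite binary sequences. By the Baire property, these functions have continuous restrictions to a set $U_k=\bigcap_lU_{k,l}$, where the $U_{k,l}$ are dense and open [14, Theorem 8.38]. We may assume that no component of a point of $U_k$ is eventually constant.

A *box* is the set of all tuples of sequences that extend a given tuple of finite words. Every box contains a smaller box on whose intersection with $U_k$ each of the $2^{n_k}$ functions is constant. Call such a box *decisive*.

We build $P$ in stages. At any moment there are finitely many *cells*. Each has a mass, a finite binary word, and possibly a label. All words have the same length, and different cells may have the same word. In a *move*, the words of some *active* cells are extended. Then all words are padded to a common greater length, each cell repeating its label, or the digit 0 if it has none.

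We start with no cells. Stage $k$ has four steps.

1) Halve the existing cells repeatedly until all masses are at most $\epsilon_k$. Both halves inherit the word and the label.

2) Create unlabeled cells of total mass $m_k$, each of mass at most $\epsilon_k$, with words consisting of zeros.

3) For each $j\le k$ and each ordered $(n_j+1)$-tuple of distinct cells, make one move in which just these cells are active. Choose it so that their box lies in $U_{j,1}\cap\cdots\cap U_{j,k}$ and, if $j=k$, is decisive. Later moves preserve these properties.

4) Label the new cells, in a way specified below.

To draw $(X,Y)$, select a cell at its creation with probability equal to its mass. At each later halving, follow one half at random. Let $Y$ be the label, and let the limiting word give the digits of $X$.

Since $\epsilon_k\to0$, finitely many independent draws almost surely occupy distinct cells from some stage on. By step 3, the digit sequences of $n_j+1$ independent draws therefore lie in $U_j$ almost surely. In particular, the limiting word is the unique binary expansion of $X$.

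A digit in a position filled during stage $k$ can differ from $Y$ only if the draw is in an active cell, or in a cell created at stage $k$ or later. This has probability at most $(n_k+1)\epsilon_k+q_{k-1}$, which tends to zero. Each stage fills finitely many positions. Thus $P\in\mathcal P_0$, however the labels are chosen.

It remains to specify step 4. Take a test point and $n_k$ sample points. Let $A_k$ be the event that the test point is in a cell created at stage $k$, that the sample points are in cells present at the end of that stage, and that these $n_k+1$ cells are distinct. Then
$$P(A_k)\ge m_k\big(1-n_kq_k-(n_k+1)^2\epsilon_k\big)\ge m_k/2 .$$

On $A_k$ the box is decisive. The decision is then almost surely a function of the cells and the sample labels, and this function was fixed in step 3. Hence the probability of an error on $A_k$ does not depend upon later stages.

If the new cells were labeled by independent fair coins, the label of the test cell would be independent of the sample labels on $A_k$. The probability of an error on $A_k$ would thus average $P(A_k)/2$. In step 4 we choose a labeling that attains at least this average. Then
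$$R_{n_k}\ge m_k/4\ge\phi_{n_k}\quad\text{for every }k.\qquad∎$$
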